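\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\Ical}{\mathcal{I}}
\newcommand{\R}{\mathbb{R}}

\title{A Short Convergence and Complexity Proof for an\\
Inexact First-Order Penalty Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the global convergence and the
$O(1/\epsilon^2)$ KKT residual complexity of the inexact first-order penalty
method of Wang, Zhang, Wang and Rong. Both theorems follow from one lemma, which
bounds an explicit continuous function of the iterate and its multipliers by a
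square-summable sequence plus a multiple of the subproblem tolerance. Exact
subproblem solutions, duality theory and generalized gradients are not used.
Small examples show that some clauses of the original statements must be
amended. In particular, the clause based on the cone-continuity property is
false, and a replacement is proved.
\end{abstract}

\noindent\textbf{Keywords:} nonlinear optimization, sequential linear
optimization, exact penalty functions, inexact subproblem solutions, worst-case
complexity

\section{Introduction}

Methods that repeatedly minimize a linearized exact penalty function over a
trust region have a long history in constrained optimization. Their convergence
was studied by Fletcher and Sainz de la Maza \cite{FM}, and rules for steering
the penalty parameter were developed by Byrd, Nocedal and Waltz \cite{BNW}.
Cartis, Gould and Toint \cite{CGT} obtained an $O(1/\epsilon^2)$ evaluation
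bound for a first-order exact penalty method with bounded penalty weights. For a
fixed composite objective, closely related schemes have been analyzed as
conditional gradient methods \cite{MO,VDJF}.

The analysis is more delicate when the subproblem is solved inexactly and the
penalty parameter changes during the solve. Burke, Curtis, Wang and Wang
\cite{BCWW} introduced such a strategy for sequential quadratic optimization.
Wang, Zhang, Wang and Rong \cite{WZWR} built on it a first-order method, called
\texttt{FoNCO}. Their main results are a global convergence theorem
\cite[Theorem~3.9]{WZWR} and an $O(1/\epsilon^2)$ bound for four KKT residuals
\cite[Theorem~3.17]{WZWR}, which holds whether or not the problem is feasible.
We know of no other proof of these results.

The two theorems are reached in \cite{WZWR} by separate routes. For convergence,
duality carries the information from the computed step to an exact subproblem
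solution, the optimal value is passed to the limit, and generalized gradients
convert a zero optimal reduction back into multipliers. For complexity, two
model reductions are estimated in turn and four residuals are then treated one
at a time. The aim of this paper is to replace both routes by a single one.

\subsection{Contributions}

Our proof rests on the observation that the algorithm already computes the
multipliers needed in the limit. They lie in a compact box, and the acceptance
tests bound a continuous function $G$ whose zeros are exactly the stationary
primal-dual pairs. Lemma~\ref{lem.main} records this bound. Global convergence
is then a passage to the limit in $G$, and the complexity of all four residuals
is one counting argument. This lemma does the work of Lemmas 2.1, 3.6--3.8, 3.15
and 3.16 of \cite{WZWR}, and the derivation of the dual problem becomes
unnecessary. A reader interested only in the two main theorems needs only the
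proofs of Lemma~\ref{lem.main} and Theorems~\ref{thm.global}
and~\ref{thm.count}. The count covers all iterations with a large residual, not
just those before the first small one.

Several ingredients are taken from earlier work. The shifted penalty function is
used in \cite{BCWW,WZWR}. The splitting \eqref{eq.G} of $G$ into two residuals
appears in the proof of \cite[Lemma~3.15]{WZWR}, where it serves only the
complexity analysis. The backtracking estimate is standard, and summing squared
model reductions is the usual way to obtain rates for nonconvex conditional
gradient methods; see \cite{LJ}.

We work under the assumptions of \cite{WZWR} and recover its Theorem~3.9 in full.
Its Theorem~3.17 is recovered as Corollary~\ref{cor.main}, subject to three
points that are shown below to be necessary: the feasibility multiplier must be
the one that the acceptance test actually uses, one $\beta_\phi$ must read
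$\beta_v$, and a constant left unspecified in \cite{WZWR} cannot depend on the
problem data alone. Theorem~\ref{thm.count} has explicit constants. The
supplementary claims in \cite[Theorem~3.11 and Corollary~3.13(iii)]{WZWR} are
false, and Theorem~\ref{thm.mfcq} is proved in their place.

\subsection{Organization}

The method is recalled in \S\ref{sec.frame} and analyzed in \S\ref{sec.conv}.
The examples that force the amendments are collected in \S\ref{sec.ex}, and
\S\ref{sec.con} concludes.

\section{The Inexact First-Order Framework}\label{sec.frame}

This section states the method of \cite{WZWR} in the notation of our proof. The
problem is
\begin{equation}\label{nlp}\tag{NLP}
\min_{x\in\R^n} f(x)\quad\text{s.t.}\quad c_i(x)=0,\ i\in\Ecal,\qquad
c_i(x)\le 0,\ i\in\Ical,
\end{equation}
with continuously differentiable functions. Let $v_i(z)=|z|$ for $i\in\Ecal$ and
$v_i(z)=\max\{z,0\}$ for $i\in\Ical$. The constraint violation, the penalty
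function and the multiplier box are
\[
v(x)=\sum_i v_i(c_i(x)),\qquad \phi(x;\rho)=\rho f(x)+v(x),\qquad
\Lambda=[-1,1]^{\Ecal}\times[0,1]^{\Ical}.
\]
Fix a norm $\|\cdot\|$ with dual norm $\|\cdot\|_*$, and a radius $\delta>0$.
For $\lambda\in\Lambda$ and $\rho\ge0$ the KKT residuals are
\[
E_{opt}(x,\lambda,\rho)=\Big\|\rho\nabla f(x)+\sum_i\lambda_i\nabla c_i(x)\Big\|_*,
\qquad
E_c(x,\lambda)=\sum_i\big[v_i(c_i(x))-\lambda_ic_i(x)\big],
\]
and $E_{fea}(x,\lambda)=E_{opt}(x,\lambda,0)$. Every term of $E_c$ is
nonnegative, and sorting the terms by the sign of $c_i(x)$ gives the formula used
in \cite{WZWR}. Our analysis is carried out on the continuous function
\begin{equation}\label{eq.G}
G(x,\lambda,\rho):=\delta E_{opt}(x,\lambda,\rho)+E_c(x,\lambda)\ \ge 0 .
\end{equation}

A point $x$ is \emph{stationary} for $\phi(\cdot;\rho)$ if
$G(x,\lambda,\rho)=0$ for some $\lambda\in\Lambda$; this is the system (4) of
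\cite{WZWR}. For $\rho=0$ we call $x$ stationary for $v$, and an
\emph{infeasible stationary point} if moreover $v(x)>0$. At a feasible point
$E_c(x,\lambda)=\sum_{i\in\Ical}\lambda_i|c_i(x)|$, so there
$G(x,\lambda,\rho)=0$ means
\begin{equation}\label{eq.FJ}
\rho\nabla f(x)+\sum_i\lambda_i\nabla c_i(x)=0
\quad\text{and}\quad \lambda_ic_i(x)=0\ \text{ for all } i.
\end{equation}
If $\rho>0$, these are the KKT conditions with multiplier $\lambda/\rho$.

\subsection{Subproblems}

At an iterate $x$, the subproblem is to maximize over $\|d\|\le\delta$ the model
reduction
\[
\Delta l(d;\rho,x):=v(x)-\sum_i v_i(z_i)-\rho\langle\nabla f(x),d\rangle,
\qquad z_i:=c_i(x)+\langle\nabla c_i(x),d\rangle .
\]
This function is concave in $d$ and vanishes at $d=0$. For $\|d\|\le\delta$, the
definitions show that
\begin{equation}\label{eq.lip}
\Delta l(d;\rho,x)\text{ and }G(x,\lambda,\rho)
\text{ are Lipschitz in $\rho$ with constant }\delta\|\nabla f(x)\|_* .
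\end{equation}

A subproblem solver produces \emph{inner iterates} $(d,\lambda,\nu)$, where
$\lambda$ and $\nu$ are multiplier estimates for $\phi(\cdot;\rho)$ and $v$.
Given a tolerance $\gamma>0$ and constants $0<\beta_v<\beta_\phi<1$, they are
submitted to three tests:
\begin{align}
\Delta l(d;\rho,x)+\gamma&\ge\beta_\phi\,[G(x,\lambda,\rho)+\gamma],
\tag{R$_\phi$}\label{Rphi}\\
\Delta l(d;0,x)+\gamma&\ge\beta_v\,[\min\{G(x,\nu,0),v(x)\}+\gamma],
\tag{R$_v$}\label{Rv}\\
\sum_i(1-\lambda_i\operatorname{sgn}z_i)\,v_i(z_i)&\le(1-\beta_v)^2\,[v(x)+\gamma].
\tag{R$_c$}\label{Rc}
\end{align}
These are the ratio tests of \cite{WZWR} with denominators cleared. There they
are written with the dual objective $p=v-G$, and the minimum in \eqref{Rv}
appears as $v-\max\{p,0\}$.

Since $v(x)=G(x,0,0)$, test \eqref{Rv} uses the better of the two multipliers
$\nu$ and $0$. We report that one: an accepted $\nu$ is replaced by $0$ if
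$G(x,\nu,0)>v(x)$. This has no effect on the steps or the penalty parameters.
Without it $E_{fea}$ need not tend to zero (Example~\ref{ex.nu}).

\subsection{Penalty parameter update}

The penalty parameter can be reduced by two rules, both due to \cite{BCWW}. The
rule DUST acts inside the subproblem solver. Starting from $\rho=\rho_{k-1}$, it
multiplies $\rho$ by $\theta_\rho\in(0,1)$ whenever an inner iterate passes
\eqref{Rphi} and \eqref{Rc} but fails \eqref{Rv}. The solver stops when all three
tests are passed, and returns $(d^k,\lambda^k,\nu^k)$ and the current parameter
$\tilde\rho_k$.

The rule PSST acts afterwards. For a fixed $\beta_l\in(0,\beta_\phi(1-\beta_v)]$,
it takes as $\rho_k$ the largest $\rho\in(0,\tilde\rho_k]$ such that
\begin{equation}\label{psst}\tag{PSST}
\Delta l(d^k;\rho,x^k)+\gamma_k\ge\beta_l\,[\Delta l(d^k;0,x^k)+\gamma_k].
\end{equation}
This value exists because the left side is affine in $\rho$ and, by \eqref{Rv},
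the inequality is strict at $\rho=0$. If $\rho_k<\tilde\rho_k$, then \eqref{psst}
holds at $\rho_k$ and fails at $\tilde\rho_k$. Hence
\begin{equation}\label{eq.Dk}
\Delta_k:=\Delta l(d^k;\rho_k,x^k)\ge\Delta l(d^k;\tilde\rho_k,x^k),
\quad\text{strictly if }\rho_k<\tilde\rho_k .
\end{equation}
The complete method is Algorithm~\ref{alg}. If $\Delta_k=0$ and no trial
stepsize is accepted, we set $\alpha_k=0$.

\begin{algorithm}[ht]
\caption{\texttt{FoNCO} \cite{WZWR}}\label{alg}
\begin{algorithmic}[1]
\STATE Fix $x^0\in\R^n$, $\rho_{-1}>0$ and
$\gamma_0,\theta_\alpha,\beta_\alpha\in(0,1)$.
\FOR{$k=0,1,2,\dots$}
\STATE Run the solver with DUST at $(x,\gamma)=(x^k,\gamma_k)$ to get
$(d^k,\lambda^k,\nu^k)$ and $\tilde\rho_k$.
\STATE Get $\rho_k$ from \eqref{psst}.
\STATE Take as $\alpha_k$ the first $\alpha$ in
$1,\theta_\alpha,\theta_\alpha^2,\dots$ with
$\phi(x^k;\rho_k)-\phi(x^k+\alpha d^k;\rho_k)\ge\beta_\alpha\alpha\Delta_k$.
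\STATE Put $x^{k+1}=x^k+\alpha_kd^k$ and pick $0<\gamma_{k+1}\le\gamma_k$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Convergence analysis}\label{sec.conv}

We begin with a single subproblem. We then prove the main lemma and deduce from
it global convergence, the complexity of the KKT residuals, and the complexity of
the constraint violation.

\subsection{Penalty reductions in a single subproblem}

The following part of \cite[Assumption~3.1]{WZWR} is all that we ask of the
inner iterates.

\begin{assumption}\label{ass.sub}
Every inner iterate, with its current parameter $\rho$, satisfies
$\|d\|\le\delta$, $\lambda,\nu\in\Lambda$, $\Delta l(d;\rho,x)\ge0$ and
$G(x,\nu,0)\le G(x,\lambda,0)$.
\end{assumption}

For completeness we check that DUST acts finitely often in one subproblem. The
argument condenses that of \cite[Theorem~3.3]{WZWR} and is not used later.

\begin{theorem}
Let Assumption~\ref{ass.sub} hold and put $s=\sqrt{\beta_v/\beta_\phi}$. Then
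\eqref{Rphi} implies \eqref{Rv} whenever
\[
\rho\,\delta\|\nabla f(x)\|_*\le
(1-s)\big[\min\{\Delta l(d;\rho,x),G(x,\lambda,0)\}+\gamma\big].
\]
In particular, DUST makes no reduction once
$\rho\,\delta\|\nabla f(x)\|_*\le(1-s)\gamma$.
\end{theorem}

\begin{proof}
Applying \eqref{eq.lip}, \eqref{Rphi} and \eqref{eq.lip} again gives
\[
\Delta l(d;0,x)+\gamma\ge s[\Delta l(d;\rho,x)+\gamma]
\ge s\beta_\phi[G(x,\lambda,\rho)+\gamma]
\ge s^2\beta_\phi[G(x,\lambda,0)+\gamma].
\]
The last expression is at least $\beta_v[G(x,\nu,0)+\gamma]$.
\end{proof}

\subsection{Global convergence}

From now on we consider an infinite run of Algorithm~\ref{alg} under
\cite[Assumption~3.5]{WZWR}.

\begin{assumption}\label{ass.glob}
The points $x^k$ and $x^k+d^k$ lie in an open convex set $\Omega$ on which $f$
and the $c_i$ are bounded together with their first and second derivatives.
Moreover, $\gamma_k\to0$.
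\end{assumption}

Let $L_g=\sup\{|\langle d,\nabla^2g(x)d\rangle|:x\in\Omega,\ \|d\|\le1\}$, and
fix $M>0$ with
\[
M\ge\frac{\delta^2}{2}\Big(\rho_{-1}L_f+\sum_iL_{c_i}\Big)
\qquad\text{and}\qquad
M\ge\sup_{\Omega}\big(v+\rho_{-1}\delta\|\nabla f\|_*\big).
\]
By \eqref{eq.Dk}, Assumption~\ref{ass.sub} and the second bound,
$0\le\Delta_k\le M$. Let $\underline f$ be the infimum of $f$ on the convex hull
of the iterates, and define the shifted penalty values
\[
\varphi^k:=\rho_k\,(f(x^k)-\underline f)+v(x^k)\ge0 .
\]

\begin{lemma}\label{lem.main}
Under Assumptions~\ref{ass.sub} and~\ref{ass.glob}, $\{\varphi^k\}$ is
nonincreasing with a limit $\varphi^*\ge0$, and
\begin{gather}
\sum_{k\ge0}\Delta_k^2\le
S:=\frac{M(\varphi^0-\varphi^*)}{\theta_\alpha\beta_\alpha(1-\beta_\alpha)},
\label{eq.sum}\\
\Delta_k+\gamma_k\ge\max\big\{\beta_\phi[G(x^k,\lambda^k,\tilde\rho_k)+\gamma_k],\
\beta_v\beta_l[G(x^k,\nu^k,0)+\gamma_k]\big\}.\label{eq.key}
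\end{gather}
\end{lemma}

\begin{proof}
Each $v_i$ is $1$-Lipschitz, so Taylor's theorem and the concavity of $\Delta l$
give, for $\alpha\in[0,1]$,
\[
\phi(x^k;\rho_k)-\phi(x^k+\alpha d^k;\rho_k)
\ge\Delta l(\alpha d^k;\rho_k,x^k)-M\alpha^2\ge\alpha\Delta_k-M\alpha^2 .
\]
The line search therefore accepts any $\alpha\le(1-\beta_\alpha)\Delta_k/M$. This
threshold is at most $1$, so
\begin{equation}\label{eq.step}
\alpha_k\ge\theta_\alpha(1-\beta_\alpha)\Delta_k/M .
\end{equation}
Since $\rho_{k+1}\le\rho_k$ and $f(x^{k+1})\ge\underline f$,
\[
\varphi^k-\varphi^{k+1}\ge\phi(x^k;\rho_k)-\phi(x^{k+1};\rho_k)
\ge\beta_\alpha\alpha_k\Delta_k
\ge\theta_\alpha\beta_\alpha(1-\beta_\alpha)\Delta_k^2/M .
\]
This proves the monotonicity and, after summation, \eqref{eq.sum}. The first bound
in \eqref{eq.key} is \eqref{eq.Dk} followed by \eqref{Rphi}. The second is
\eqref{psst} followed by \eqref{Rv}.
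\end{proof}

We can now prove the first main result, which contains
\cite[Theorem~3.9]{WZWR}.

\begin{theorem}\label{thm.global}
Let Assumptions~\ref{ass.sub} and~\ref{ass.glob} hold and let
$\rho_*=\lim_k\rho_k$.
\begin{enumerate}
\item[(i)] Every limit point of $\{x^k\}$ is stationary for $v$, and is thus
feasible or an infeasible stationary point.
\item[(ii)] If $\rho_*>0$, every feasible limit point is a KKT point of
\eqref{nlp}.
\item[(iii)] If $\rho_*=0$, then $v(x^k)\to\varphi^*$. Hence the limit points are
all feasible or all infeasible.
\end{enumerate}
\end{theorem}

\begin{proof}
By \eqref{eq.sum}, $\Delta_k+\gamma_k\to0$. Also $\tilde\rho_k\to\rho_*$, as
$\rho_k\le\tilde\rho_k\le\rho_{k-1}$. Given a limit point $x^*$, the compactness
of $\Lambda$ yields a subsequence on which
$(x^k,\lambda^k,\nu^k)\to(x^*,\lambda^*,\nu^*)$. Taking limits in \eqref{eq.key}
gives
\[
G(x^*,\nu^*,0)=0\qquad\text{and}\qquad G(x^*,\lambda^*,\rho_*)=0 .
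\]
The first equation is (i), and the second gives (ii) by \eqref{eq.FJ}. If
$\rho_*=0$, then $v(x^k)=\varphi^k-\rho_k(f(x^k)-\underline f)\to\varphi^*$
because $f$ is bounded on $\Omega$.
\end{proof}

This theorem also gives the three alternatives of \cite[Corollary~3.13]{WZWR},
except for the claim that, when $\rho_*=0$, a feasible limit point is a KKT point
or violates the cone-continuity property. Example~\ref{ex.ccp} refutes that
claim. What does hold is the analogue of the conclusion reached for quadratic
subproblems in \cite{BCWW}, and it too follows by passing to the limit in $G$.

Recall that the Mangasarian--Fromovitz constraint qualification (MFCQ), in its
dual form, holds at a feasible $x$ if $\lambda=0$ is the only solution in
$\Lambda$ of \eqref{eq.FJ} with $\rho=0$. Since
$\lambda_iz\le\|\lambda\|_\infty v_i(z)$ for $\lambda\in\Lambda$ and $z\in\R$, we
have
\begin{equation}\label{eq.hold}
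G(x,\lambda,\rho)\ge E_c(x,\lambda)\ge(1-\|\lambda\|_\infty)\,v(x).
\end{equation}

\begin{theorem}\label{thm.mfcq}
Let Assumptions~\ref{ass.sub} and~\ref{ass.glob} hold and let $\rho_k\to0$. Then
the MFCQ fails at every feasible limit point $x^*$ of the subsequence of
$\{x^k\}$ on which $\rho_k<\rho_{k-1}$.
\end{theorem}

\begin{proof}
For each such $k$, take an inner iterate $(d,\lambda,\nu)$, with parameter
$\rho\le\rho_{k-1}$, that caused a reduction. Write $m=\|\lambda\|_\infty$,
$V=v(x^k)+\gamma_k$ and $w=\sum_iv_i(z_i)$, so that
$\Delta l(d;0,x^k)+\gamma_k=V-w$. If DUST acted, the failure of \eqref{Rv} gives
$w>(1-\beta_v)V$, and then \eqref{Rc} gives
\[
(1-m)w\le(1-\beta_v)^2V<(1-\beta_v)w .
\]
If PSST acted, then \eqref{eq.hold}, \eqref{Rphi} and the failure of \eqref{psst}
at $\rho=\tilde\rho_k$ give
\[
\beta_\phi(1-m)V\le\Delta l(d;\rho,x^k)+\gamma_k<\beta_lV\le\beta_\phi(1-\beta_v)V .
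\]
In both cases $m>\beta_v$. In both cases \eqref{Rphi} holds as well, so
\[
\beta_\phi G(x^k,\lambda,\rho)\le V+\rho_{k-1}\delta\|\nabla f(x^k)\|_* .
\]
The right side tends to zero along a subsequence converging to $x^*$. A limit
point $\lambda^*$ of the corresponding multipliers therefore satisfies
$G(x^*,\lambda^*,0)=0$ and $\|\lambda^*\|_\infty\ge\beta_v>0$.
\end{proof}

\subsection{Worst-case complexity for KKT residuals}

A rate for the residuals requires a rate for the tolerances, for which we use
\cite[Assumption~3.14]{WZWR}.

\begin{assumption}\label{ass.gam}
There are $\eta>0$ and $\zeta\ge1$ with $\gamma_k\le\eta k^{-\zeta/2}$ for all
$k\ge1$.
\end{assumption}

The multiplier $\lambda^k$ is tested with $\tilde\rho_k$, whereas \cite{WZWR}
measures its residual with $\rho_k$. To cover both, set
\[
P:=\delta\sum_{k\ge0}(\tilde\rho_k-\rho_k)\|\nabla f(x^k)\|_*
\ \le\ \delta\rho_{-1}\sup_\Omega\|\nabla f\|_* ,
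\]
where the bound follows from $\tilde\rho_k\le\rho_{k-1}$. The second main result
is the following.

\begin{theorem}\label{thm.count}
Let Assumptions~\ref{ass.sub}, \ref{ass.glob} and~\ref{ass.gam} hold, and let
$G_k$, $\beta$ and $C$ be given by any row of
\[
\begin{array}{llll}
\text{\rm(a)} & G_k=G(x^k,\lambda^k,\tilde\rho_k), & \beta=\beta_\phi, & C=S;\\[2pt]
\text{\rm(b)} & G_k=G(x^k,\lambda^k,\rho_k), & \beta=\beta_\phi, & C=(\sqrt S+P)^2;\\[2pt]
\text{\rm(c)} & G_k=G(x^k,\nu^k,0), & \beta=\beta_v\beta_l, & C=S.
\end{array}
\]
Then for all $\epsilon>0$ and $t\in(0,1)$,
\begin{equation}\label{eq.count}
\#\{k\ge0:G_k>\epsilon\}\le\frac{C}{(t\beta\epsilon)^2}+
\left\lceil\Big(\frac{\eta(1-\beta)}{(1-t)\beta\epsilon}\Big)^{2/\zeta}\right\rceil .
\end{equation}
\end{theorem}

\begin{proof}
By \eqref{eq.key}, we have $\beta G_k\le u_k+(1-\beta)\gamma_k$ with
$u_k=\Delta_k$ in rows (a) and (c). By \eqref{eq.lip}, the same holds in row (b)
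with $u_k=\Delta_k+\delta(\tilde\rho_k-\rho_k)\|\nabla f(x^k)\|_*$. In each row
$\sum_ku_k^2\le C$, by \eqref{eq.sum} and the triangle inequality in $\ell_2$.

Let $K$ be the last term of \eqref{eq.count}. If $k\ge K$, then
$(1-\beta)\gamma_k\le(1-t)\beta\epsilon$, so $G_k>\epsilon$ forces
$u_k>t\beta\epsilon$. This can happen at most $C/(t\beta\epsilon)^2$ times, and
there are $K$ indices below $K$.
\end{proof}

By \eqref{eq.G}, the bound \eqref{eq.count} applies as it stands to $E_c$, and
with $\delta\epsilon$ in place of $\epsilon$ to $E_{opt}$ and $E_{fea}$. Thus,
outside a set of $O(1/\epsilon^2)$ iterations, all four residuals are at most
$\epsilon$ simultaneously.

It remains to put this in the form of \cite[Theorem~3.17]{WZWR}. That statement
contains a product $\kappa=\kappa_0\kappa_1$. The factor $\kappa_1$ is not
specified there; it enters through a stepsize bound, namely \eqref{eq.step} with
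$M=\delta\kappa$, which stays valid when $\kappa$ is increased. Define
\[
b_\phi=\frac{1-\beta_\phi}{\beta_\phi},\qquad
b_v=\frac{1-\beta_v}{\beta_v},\qquad
b_l=\frac{1-\beta_l}{\beta_v\beta_l},
\]
\[
N(y,z)=\left\lceil\max\Big\{
\frac{y\,\kappa\,(\varphi^0-\varphi^*)}{\theta_\alpha\beta_\alpha(1-\beta_\alpha)}
\frac1{\epsilon^2},\ \Big(\frac{2\eta z}{\epsilon}\Big)^{2/\zeta}\Big\}\right\rceil .
\]

\begin{corollary}\label{cor.main}
For every run satisfying Assumptions~\ref{ass.sub}, \ref{ass.glob}
and~\ref{ass.gam}, there is $\kappa>0$ such that the following hold for all
$\epsilon>0$.
\begin{enumerate}
\item[(i)] $E_{opt}(x^k,\lambda^k,\rho_k)\le\epsilon$ for some
$k\le N\big(4/(\delta\beta_\phi^2),\ b_\phi/\delta\big)$.
\item[(ii)] $E_c(x^k,\lambda^k)\le\epsilon$ for some
$k\le N\big(4\delta/\beta_\phi^2,\ b_\phi\big)$.
\item[(iii)] $E_{fea}(x^k,\nu^k)\le\epsilon$ for some
$k\le N\big(16/(\delta\beta_v^2\beta_l),\ \max\{b_l,b_v\}/\delta\big)$.
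\item[(iv)] $E_c(x^k,\nu^k)\le\epsilon$ for some
$k\le N\big(16/(\beta_\phi^2\beta_l),\ \max\{b_l,b_v\}\big)$.
\end{enumerate}
\end{corollary}

\begin{proof}
The first index at which a residual is at most $\epsilon$ is zero for large
$\epsilon$, and it never exceeds the number of indices at which the residual is
larger. By \eqref{eq.count} and $\zeta\ge1$, it is therefore at most
$C'/\epsilon^2$ for all $\epsilon>0$, with $C'$ independent of $\epsilon$. If
$\varphi^0>\varphi^*$, any sufficiently large $\kappa$ will do.

If $\varphi^0=\varphi^*$, then every $\Delta_k$ is zero by \eqref{eq.sum}, and
$\rho_k=\tilde\rho_k$ by \eqref{eq.Dk}. Now \eqref{eq.key} reads
$G(x^k,\lambda^k,\rho_k)\le b_\phi\gamma_k$ and
$G(x^k,\nu^k,0)\le(b_l+b_v)\gamma_k$. Each residual is thus at most $2z\gamma_k$
for its value of $z$, and this is at most $\epsilon$ at $k=N(y,z)$.
\end{proof}

We add three comments on the constants.
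\begin{itemize}
\item Apart from rounding, (i)--(iv) are the printed bounds, except that
\cite{WZWR} has $(1-\beta_l)/(\beta_\phi\beta_l)$ in place of $b_l$ in (iv).
That version fails for every $\kappa$ (Example~\ref{ex.nu}).
\item The constant $\kappa$ depends on the run. If it must be fixed by the problem
data, a maximum of the two terms is not a valid bound (Example~\ref{ex.max}),
because the tolerance and the model reduction have to be small at the same
iteration. The sum in \eqref{eq.count} repairs this at the cost of a factor of at
most two.
\item Theorem~\ref{thm.count} uses $M$ only through \eqref{eq.step}, so it holds
with $M=\delta\kappa_0\kappa_1$ for any $\kappa_1$ admissible in \cite{WZWR}.
Row (a) with $t=1/2$ then gives exactly the two terms printed in (i) and (ii). For
the feasibility residuals, the substitution into \cite[Lemma~3.16]{WZWR} gives the
terms $16S/(\beta_v\beta_l\epsilon)^2$ and
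$(\eta\max\{4b_l,2b_v\}/\epsilon)^{2/\zeta}$, with $\delta\epsilon$ for $\epsilon$
in (iii), rather than the printed ones. Before rounding, the terms of row (c) with
$t=1/4$ are no larger, since $\frac43(b_l+b_v)\le\max\{4b_l,2b_v\}$.
\end{itemize}

\subsection{Local complexity of constraint violation}

In \cite[Theorem~3.18]{WZWR} the constraint violation is estimated when
$(x^k,\lambda^k)$ converges to a feasible, strictly complementary pair
$(x^*,\lambda^*)$ and $0<\tau<1-\|\lambda^*\|_\infty$. Only the resulting bound on
the multipliers is needed.

\begin{corollary}
Let Assumptions~\ref{ass.sub}, \ref{ass.glob} and~\ref{ass.gam} hold, and suppose
that $\|\lambda^k\|_\infty\le1-\tau$ for some $\tau>0$ and all $k\ge\bar k$. Then
$v(x^k)\le E_c(x^k,\lambda^k)/\tau$ for $k\ge\bar k$. The number of $k\ge\bar k$
with $v(x^k)>\epsilon$ is at most the right side of \eqref{eq.count} for row
{\rm(a)}, with $\tau\epsilon$ in place of $\epsilon$ and $\varphi^{\bar k}$ in
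place of $\varphi^0$.
\end{corollary}

\begin{proof}
The first claim is \eqref{eq.hold}. It shows that $v(x^k)>\epsilon$ implies
$G_k>\tau\epsilon$. Count these indices as in Theorem~\ref{thm.count}, starting
the summation that gave \eqref{eq.sum} at $\bar k$.
\end{proof}

This is the $O(1/\epsilon^2)$ rate of \cite{WZWR}. Its leading term carries the
factor $1/\tau^2$; we do not claim the factor $1/\tau$ printed there.

\section{Examples}\label{sec.ex}

This section shows why the statements of \cite{WZWR} had to be amended. All
examples use the $\ell_\infty$ norm and
\[
\delta=\rho_{-1}=1,\qquad \beta_\phi=\tfrac34,\qquad \beta_v=\tfrac13,\qquad
\beta_l=\tfrac14,\qquad \theta_\rho=\tfrac19,\qquad
\theta_\alpha=\beta_\alpha=\tfrac12 .
\]
The functions are polynomials and the iterates are bounded. The inner multipliers
are constant, so the remaining requirement of \cite[Assumption~3.1]{WZWR}, that
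they be no worse than the initial multiplier, is also met.

\begin{example}[Cone continuity is not enough]\label{ex.ccp}
Minimize $x_1+x_1^2/2$ subject to $x_2\le0$ and $-x_2\le0$. Take $x^0=0$,
$\gamma_k=9^{-k}/3$ and $\lambda=\nu=(1,1)$ throughout. At the origin
$G(0,\lambda,\rho)=\rho$, and the left side of \eqref{Rc} is zero for every $d$.

Suppose that $x^k=0$ and $\rho_{k-1}=3\gamma_k$, as is true for $k=0$. Let the
first inner iterate be $d=(-1,\gamma_k)$. Then
$\Delta l(d;\rho_{k-1},0)=2\gamma_k$ and $\Delta l(d;0,0)=-\gamma_k$. Thus
\eqref{Rphi} holds with equality and \eqref{Rv} fails, so DUST reduces $\rho$ to
$\gamma_k/3$. Let the second inner iterate be $d=0$. It passes all three tests and
\eqref{psst}. Hence $x^{k+1}=0$ and $\rho_k=\gamma_k/3=3\gamma_{k+1}$, and the
pattern repeats.

In this run $\rho_k\to0$ and the only limit point is the feasible point $0$. The
constraint gradients generate the same cone $\{0\}\times\R$ at every point. This
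cone is therefore outer semicontinuous at $0$, which is the cone-continuity
property \cite{AMRS}. However, for any multipliers $\mu$ the first component of
$\nabla f(y)+\sum_i\mu_i\nabla c_i(y)$ is $1+y_1$, which tends to $1$ as $y\to0$.
So the origin is neither a KKT point nor an approximate KKT point, contrary to
\cite[Theorem~3.11 and Corollary~3.13(iii)]{WZWR}.
\end{example}

\begin{example}[The feasibility multiplier]\label{ex.nu}
Minimize $-x$ subject to $x\le0$. Take $\gamma_k=\frac1{10}(\frac23)^k$,
$x^k=9\gamma_k$, $d^k=-3\gamma_k$ and $\lambda=\nu=1$.
Assumption~\ref{ass.gam} holds with $\eta=\gamma_1$ and $\zeta=1$. We have
\[
\Delta l(d^k;1,x^k)=0,\quad \Delta l(d^k;0,x^k)=3\gamma_k,\quad
G(x^k,1,1)=0,\quad G(x^k,1,0)=1>v(x^k).
\]
All three tests and \eqref{psst} hold with $\rho=1$. Since $\phi(x;1)=0$ for
$x\ge0$, unit steps are accepted. This is therefore a run of the method, and
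$\varphi^0=\varphi^*$.

If $\nu=1$ were reported, $E_{fea}$ would equal $1$ at every iteration. With
$\nu^k=0$ we have $E_c(x^k,\nu^k)=9\gamma_k$. The printed version of
Corollary~\ref{cor.main}(iv) has $z=4$, so for $\epsilon=8\eta$ it asserts
$E_c(x^k,\nu^k)\le8\gamma_1$ for some $k\le1$, which is false.
\end{example}

\begin{example}[Sum versus maximum]\label{ex.max}
Minimize $x^2/2$ without constraints from $x^0=1/6$. For an integer $T\ge1$ put
$\eta=T^{\zeta/2}/2$, and let $\gamma_k=1/2$ for $k\le T$ and
$\gamma_k=\eta k^{-\zeta/2}$ afterwards. The step $d^k=0$ passes all tests for
$k\le T$. Use it for these $k$ and solve the later subproblems exactly. Then
$\rho_k=1$ throughout, $\varphi^0-\varphi^*\le1/72$, and $E_{opt}=1/6$ for all
$k\le T+1$.

Let $\epsilon=1/9$ and suppose that $\kappa$ is independent of $T$ and $\zeta$.
In Corollary~\ref{cor.main}(i), the first entry of the maximum is at most $T+1$
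once $T$ is large. The second entry is $3^{2/\zeta}T$, which is at most $T+1$ if
$\zeta$ is then taken large. The bound would give $E_{opt}\le1/9$ for some
$k\le T+1$, which is false.
\end{example}

\section{Conclusion}\label{sec.con}

We have derived the global convergence and the worst-case complexity of
\texttt{FoNCO} from one estimate for the residual of the multipliers that the
method itself computes. Compactness turns this estimate into stationarity of the
limit points, and counting turns it into the $O(1/\epsilon^2)$ bound.

In Example~\ref{ex.ccp} the tolerance $\gamma_k$ stays proportional to $\rho_k$,
so the tests never force progress on the objective. It would be of interest to
find a rule coupling these two parameters that restores approximate KKT
conditions at feasible limit points and keeps the complexity bound.

\end{document}
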